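# The Uniform Sliding Regret in Stochastic Bandits: A Sharp Limit that Thompson Sampling Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

Boone (2023) showed that Thompson Sampling and MED have optimal sliding regret: eventually, no window of fixed length costs more than one suboptimal pull. We determine how far this guarantee can be made uniform over time and over instances. On a $K$-armed Bernoulli bandit, square the amount by which each window of length $T$ exceeds the largest gap, and sum over the whole infinite run. We prove that the minimax expectation of this sum is $\Theta(KT^2)$ for $T\ge3$, and that it is infinite for every smaller exponent. Neither randomized policy reaches this limit. The worst case of Thompson Sampling is infinite already with two arms, and MED loses at least a factor $\log K$. We construct one anytime policy that reaches it for all $T$ at once. Its *worst* window of length $T$ has expected pseudo-regret $O(\sqrt{KT})$ and meets the Lai–Robbins bound, which are the optimal guarantees for the *first* window alone. Finally, a finite $q$-th moment of the sum costs exactly a factor $q$ in the asymptotic regret.

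## 1 Introduction

In a stochastic bandit, a learner pulls arms $A_1,A_2,\ldots$ in $\{1,\ldots,K\}$ and collects rewards with unknown means $\mu_1,\ldots,\mu_K$. Let $\mu^*:=\max_a\mu_a$, $\Delta_a:=\mu^*-\mu_a$ and $\Delta_{\max}:=\max_a\Delta_a$. The pseudo-regret of the $T$ rounds that start at time $t$ is

$$\mathrm{Reg}(t;t+T):=\sum_{s=t}^{t+T-1}\Delta_{A_s}.$$

Classical theory concerns the first window, $\mathrm{Reg}(T):=\mathrm{Reg}(1;1+T)$. Its minimax expectation is of order $\sqrt{KT}$ for $T\ge K$, the lower bound being due to Auer et al. (2002). For Bernoulli rewards and consistent policies, its expectation is asymptotically at least $\mathrm{LR}(\mu)\log T$ (Lai and Robbins, 1985), where

$$\mathrm{LR}(\mu):=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu^*)}.$$

Several policies meet both bounds (Ménard and Garivier, 2017; Garivier et al., 2022; Jin et al., 2022, 2023).

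Boone (2023) looked at the other end of the run through the *sliding regret*

$$\mathrm{SliReg}(T):=\limsup_{t\to\infty}\mathrm{Reg}(t;t+T).$$

On two-armed Bernoulli bandits, he proved that it takes its smallest value $\Delta_{\max}$ for Thompson Sampling (TS) and MED, and its largest value $T\Delta_{\max}$ for regular index policies.

A limit superior ignores any finite number of bad windows, however many they are and however much they cost. This paper asks how small their total cost can be made, uniformly over instances.

### 1.1 Our Contributions

We measure the total cost by the *sliding excess*

$$\mathrm{Exc}(T):=\sum_{t\ge1}\big(\mathrm{Reg}(t;t+T)-\Delta_{\max}\big)_+^2 .$$

The picture for $T\ge3$ is the following, where $c,C>0$ are universal constants.

| Policy | $\sup_\mu\mathbb E_\mu[\mathrm{Exc}(T)]$ | Reference |
|---|---|---|
| Regular index policies, $K=2$ | $\infty$, on every instance with a positive gap | Boone (2023) |
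| Thompson Sampling, $K=2$ | $\infty$ | Theorem 4 |
| MED, $K\ge T$ large | $\ge cKT^2\log K$ | Theorem 5 |
| Every policy | $\ge cKT^2$ | Theorem 2 |
| Cooldown Sampling | $\le CKT^2$ | Theorem 6 |

Our main result, Theorem 6, is the construction in the last row. The same policy satisfies

$$\mathbb E\Big[\sup_{t,T}\frac{\mathrm{Reg}(t;t+T)^2}{T}\Big]\le CK,
\qquad
\mathbb E\Big[\sup_t\mathrm{Reg}(t;t+T)\Big]=(\mathrm{LR}(\mu)+o(1))\log T .$$

Both classical guarantees thus survive a supremum over infinitely many windows, taken inside the expectation. The exponent $2$ and the order $KT^2$ cannot be lowered (Theorem 2). Nor can the expectation be replaced by a higher moment without losing the Lai–Robbins constant (Theorem 3).

Two earlier guarantees are close in spirit. The *squared regret* of Qu, Namkoong and Zeevi (2025) sums the squared posterior expectations of the instantaneous regret. They observe that $2$ is its critical exponent, and that it is finite for TS by the information ratio bound of Russo and Van Roy (2016). It averages over the unknown instance before squaring, and Theorem 4 shows that this bound has no counterpart for the sliding excess that is uniform over instances. The *uniform last-iterate* guarantee of Liu et al. (2024) bounds every $\Delta_{A_t}$ by $\sqrt{K/t}$, up to logarithms, with probability $1-\delta$. As these authors note, it is incompatible with sublinear expected regret. Our bounds have no logarithmic factor and hold for an asymptotically optimal policy.

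In Boone's clinical illustration, with two drugs and gap $\Delta$, the quantity $\mathrm{Exc}(2)/\Delta^2$ counts the pairs of consecutive patients who both receive the worse drug. Our policy has $O(\Delta^{-2})$ such pairs in expectation over an endless trial, whereas TS can have $\Omega(\Delta^{-2}\log(1/\Delta))$.

## 2 Preliminaries

There are $K\ge2$ Bernoulli arms with means $\mu\in(0,1)^K$, and ties are allowed. Each arm has a stack of i.i.d. rewards, drawn in advance. We write $S_{a,n}$ and $\hat\mu_{a,n}$ for the sum and the average of the first $n$ of them. The number of pulls of $a$ before time $t$ is $N_a(t)$. When the time is clear, $N_a$, $\hat\mu_a$ and $\hat\mu^*:=\max_a\hat\mu_a$ denote current values. The Bernoulli divergence $\mathrm{kl}$ satisfies $\mathrm{kl}(x,y)\ge2(x-y)^2$.

For $q\ge1$, let $\|X\|_q:=\mathbb E[|X|^q]^{1/q}$. The symbol $C_q$ denotes a constant that depends only on $q$ and may change from line to line. We use three standard facts.

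**(F1)** *Maximal Chernoff bound* (see Ménard and Garivier, 2017). For $N\ge1$ and $y\ge0$,

$$\Pr\big(\exists n\ge N:\ \hat\mu_{a,n}\le\mu_a,\ \mathrm{kl}(\hat\mu_{a,n},\mu_a)\ge y\big)\le e^{-Ny}.$$

The same holds for deviations above $\mu_a$.

**(F2)** *Change of measure* (see Garivier, Ménard and Stoltz, 2019). The divergence between the laws of the first $n$ rounds under $\mu$ and $\nu$ is $\sum_a\mathbb E_\mu[N_a(n+1)]\,\mathrm{kl}(\mu_a,\nu_a)$. For every event $B$ determined by these rounds, it is at least $\Pr_\mu(B)\log(1/\Pr_\nu(B))-\log2$.

**(F3)** *Rosenthal–Burkholder inequality* (Burkholder, 1973; Hitczenko, 1990). If $X_k\ge0$ is adapted to a filtration $(\mathcal F_k)$ and $q\ge1$, then

$$\mathbb E\Big[\Big(\sum_kX_k\Big)^q\Big]\le C_q\,\mathbb E\Big[\Big(\sum_k\mathbb E[X_k\mid\mathcal F_{k-1}]\Big)^q\Big]+C_q\sum_k\mathbb E[X_k^q].$$

## 3 The Sliding Excess and the Limits of Uniform Guarantees

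A policy with sublinear expected regret on all instances pulls every arm infinitely often (Boone, 2023, Appendix A). Infinitely many windows therefore cost at least $\Delta_{\max}$, and only the cost above this level can be summable.

**Definition 1.** For $p\ge1$, the *sliding excess of order $p$* is

$$\mathrm{Exc}_p(T):=\sum_{t\ge1}\big(\mathrm{Reg}(t;t+T)-\Delta_{\max}\big)_+^p .$$

We write $\mathrm{Exc}:=\mathrm{Exc}_2$, and call $(\mathrm{Reg}(t;t+T)-\Delta_{\max})_+$ the *excess* of the window.

For fixed $T$ and $\mu$, the regret of a window takes finitely many values. Hence $\mathrm{Exc}_p(T)$ is finite if and only if $\mathrm{SliReg}(T)\le\Delta_{\max}$.

### 3.1 Lower Bounds for All Policies

The first bound adapts the construction of Auer et al. (2002) to windows.

**Theorem 2.** *Fix a policy, $T\ge3$ and $p\ge1$. For every small enough $\Delta>0$, some instance whose suboptimal arms all have gap $\Delta$ satisfies*

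$$\mathbb E[\mathrm{Exc}_p(T)]\ge\frac{K}{300}\Big(\frac T{12}\Big)^p\Delta^{p-2}.$$

*In particular, $\sup_\mu\mathbb E_\mu[\mathrm{Exc}_p(T)]$ is infinite for $p<2$ and at least $cKT^2$ for $p=2$.*

**Proof.** Under $\Pr_0$, all means are $1/2$. Under $\Pr_i$, the mean of arm $i$ is raised to $1/2+\Delta$, where $\Delta\le1/4$. Let $n:=\lfloor K/(288\Delta^2)\rfloor$. We have $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$. By (F2) and the inequalities of Pinsker and Jensen, the laws of the first $n$ rounds satisfy

$$\frac1K\sum_i\mathrm{TV}(\Pr\nolimits_0,\Pr\nolimits_i)\le\sqrt{2n\Delta^2/K}\le\frac1{12}.$$

Fix a window of length $T$ within these rounds. Let $n_i$ be its number of pulls of $i$, and let $Y_i:=(T-1-n_i)_+\in[0,T]$. Under $\Pr_i$, the excess of the window is $\Delta Y_i$. On every run,

$$\frac1K\sum_iY_i\ge T-1-\frac TK\ge\frac T6 .$$

It follows that $\frac1K\sum_i\mathbb E_i[Y_i]\ge T/12$. Applying Jensen's inequality and summing over windows gives

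$$\frac1K\sum_i\mathbb E_i[\mathrm{Exc}_p(T)]\ge(n-T+1)(T\Delta/12)^p .$$

For small $\Delta$, we have $n-T+1\ge K/(300\Delta^2)$. ∎

The second bound concerns higher moments. It transfers to the sliding excess the trade-off between the regret constant and the regret tail found by Fan and Glynn (2021).

**Theorem 3.** *Let $q\ge1$. If a policy has $\mathbb E_\nu[\mathrm{Exc}(T)^q]<\infty$ for all $\nu$ and $T$, then for every $\mu$,*

$$\liminf_{n\to\infty}\frac{\mathbb E_\mu[\mathrm{Reg}(n)]}{\log n}\ge q\,\mathrm{LR}(\mu).$$

**Proof.** Fix a suboptimal arm $a$, and obtain $\nu$ from $\mu$ by raising its mean to $\mu^*+\eta<1$. Fix an integer $T\ge4/\eta$. For $n$ a multiple of $T$, let $B:=\{N_a(n+1)\le n/2\}$.

Under $\nu$, the event $B$ forces $\mathrm{Reg}(n)\ge2n/T$. The $n/T$ disjoint windows that tile the first $n$ rounds then have average excess at least $1$, so $\mathrm{Exc}(T)\ge n/T$. Markov's inequality gives $\Pr_\nu(B)=O(n^{-q})$.

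Under $\mu$, the sliding regret is almost surely at most $\Delta_{\max}$ for every window length. Hence $\mathrm{Reg}(n)/n\to0$ almost surely, and $\Pr_\mu(B)\to1$. By (F2),

$$\mathbb E_\mu[N_a(n+1)]\,\mathrm{kl}(\mu_a,\mu^*+\eta)\ge(q-o(1))\log n .$$

Monotonicity extends this to all $n$. Let $\eta\to0$ and sum over arms with weights $\Delta_a$. ∎

### 3.2 The Case of Thompson Sampling

At each round, TS draws independent samples $\theta_a\sim\mathrm{Beta}(1+S_{a,N_a},1+N_a-S_{a,N_a})$ and pulls the arm with the largest one. With two arms, its sliding excess is almost surely finite by Boone's theorem. It has no uniform bound in expectation.

**Theorem 4.** *There is a universal $c>0$ with the following property. For every $T\ge2$ and every large enough integer $h$, TS on the instance $(\frac12+\frac2h,\frac12+\frac1h)$ satisfies*

$$\mathbb E[\mathrm{Exc}(T)]\ge cT^2\log h .$$

The proof is in Appendix A, and its outline is as follows. After $n$ pulls, the optimal arm may be short of about $h$ successes, in which case TS neglects it for a very long time. The probability of this accident, multiplied by its duration, is at least of order $h^2/n$. Each window in the neglected period has squared excess of order $T^2/h^2$. Summing over $4h\le n\le h^{11/10}$ produces the logarithm.

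### 3.3 The Case of MED

After pulling each arm once, MED (Honda and Takemura, 2011) pulls $a$ with probability proportional to the weight $\exp(-N_a\mathrm{kl}(\hat\mu_a,\hat\mu^*))$. With many arms, the small weights add up. Agrawal and Goyal (2017) used the same effect to bound the regret of Gaussian TS from below.

**Theorem 5.** *There is a universal $c>0$ such that, for $K$ large enough and $3\le T\le K$, MED satisfies $\sup_\mu\mathbb E_\mu[\mathrm{Exc}(T)]\ge cKT^2\log K$.*

**Proof.** Take $\mu_1=1/2$ and $\mu_a=K^{-3}$ for $a\ge2$. Let $\Delta$ be the common gap and $n:=\lfloor\frac18K\log K\rfloor$. Let $G$ be the event that $\hat\mu_{1,m}\le3/4$ for all $m$, and that the first $n$ rewards of every other arm are zero. By (F1), $\Pr(G)\ge1-e^{-1/8}-nK^{-2}\ge1/10$ for large $K$.

Condition on reward stacks in $G$. During rounds $K+1,\ldots,n$, the weight of each arm $a$ lies between $4^{-N_a}$ and $1$. At least half of the arms have $N_a\le2n/K\le\frac14\log K$, hence weight at least $K^{-1/2}$. So arm $1$ is pulled with probability at most $2/\sqrt K\le1/6$ in each of these rounds.

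Every window within them therefore has expected excess at least $\Delta(5T/6-1)\ge\Delta T/2$. For large $K$ there are at least $n/2$ such windows, and Jensen's inequality concludes. ∎

## 4 The Smooth Regret of Cooldown Sampling

We now construct a policy that matches Theorems 2 and 3. It combines the weights of MED with the idea of exploring each arm with probability at most $1/K$, which is due to Jin et al. (2022, 2023). We add a pause after each exploratory pull, whose length grows with the evidence against the pulled arm.

**Cooldown Sampling with parameter $q\ge1$.** Pull each arm once. Then run the following *cycles* $k=1,2,\ldots$

1. Choose a *leader* $\ell_k\in\arg\max_a\hat\mu_a$, which stays fixed during the cycle.
2. Draw independently a uniform *candidate* $J_k\in\{1,\ldots,K\}$ and a standard exponential variable $Z_k$. Let $L_k:=N_{J_k}\mathrm{kl}(\hat\mu_{J_k},\hat\mu^*)$.
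3. If $L_k>qZ_k$, pull $\ell_k$ once.
4. Otherwise, pull $J_k$ once (a *trial*), then pull $\ell_k$ for $1+\lfloor L_k^2\rfloor$ rounds (its *cooldown*).

All rewards enter the empirical means. The policy knows no horizon, window length or gap. The statements of the introduction correspond to $q=1$.

**Theorem 6.** *For every $q\ge1$, every $K$ and every instance $\mu$, Cooldown Sampling satisfies the following.*

*(1) Sliding excess:*

$$\Big\|\sup_{T\ge1}\frac{\mathrm{Exc}(T)}{T^2}\Big\|_q\le C_qK .$$

*(2) Worst window, minimax form:*

$$\Big\|\sup_{t,T\ge1}\frac{\mathrm{Reg}(t;t+T)^2}{T}\Big\|_q\le C_qK .$$

*(3) Worst window, instance-dependent form:*

$$\lim_{T\to\infty}\frac{\mathbb E[\sup_t\mathrm{Reg}(t;t+T)]}{\log T}=\lim_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}=q\,\mathrm{LR}(\mu).$$

The rest of the section proves this theorem.

### 4.1 From Windows to a Single Random Variable

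Give round $s$ a weight $\omega_s$. It equals the length of the following cooldown if $s$ is a trial, and $1$ otherwise. The *energy* of the run is

$$\mathcal E:=\sum_{s\ge1}\frac{\Delta_{A_s}^2}{\omega_s}.$$

**Lemma 7.** *On every run and for all $t,T\ge1$,*

$$\mathrm{Reg}(t;t+T)\le\Delta_{\max}+\Big(2T\sum_{s=t}^{t+T-1}\frac{\Delta_{A_s}^2}{\omega_s}\Big)^{1/2}.$$

**Proof.** Remove the last trial of the window, if there is one. It costs at most $\Delta_{\max}$. The cooldowns of the remaining trials are disjoint and lie inside the window, so the weights of these trials sum to at most $T$. The weights of all remaining rounds thus sum to at most $2T$. Apply the Cauchy–Schwarz inequality to them. ∎

A round belongs to at most $T$ windows of length $T$. Lemma 7 therefore gives

$$\mathrm{Exc}(T)\le2T^2\mathcal E,\qquad \mathrm{Reg}(t;t+T)^2\le2+4T\mathcal E. \tag{1}$$

### 4.2 Cycles with Wrong Estimates

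Cycle $k$ lasts at most $\Lambda_k:=2+q^2Z_k^2$ rounds. The variable $\Lambda_k$ has finite moments of all orders and is independent of the past. Suppose that $I_k\in\{0,1\}$ is determined before the draws of cycle $k$. Since $\sum_kI_k\le(\sum_kI_k)^q$, (F3) yields

$$\Big\|\sum_kI_k\Lambda_k\Big\|_q\le C_q\Big\|\sum_kI_k\Big\|_q. \tag{2}$$

We can therefore count cycles instead of rounds.

**Lemma 8.** *For $\epsilon>0$, let $P_a(\epsilon)$ be the number of pulls of $a$ in cycles that start with $\hat\mu_a\ge\mu_a+\epsilon$. Then $\|P_a(\epsilon)\|_q\le C_q/\epsilon^2$.*

**Proof.** Let $O:=\sum_{n\ge1}\mathbf 1(\hat\mu_{a,n}\ge\mu_a+\epsilon)$. By the inequalities of Minkowski and Hoeffding,

$$\|O\|_q\le\sum_{n\ge1}e^{-2n\epsilon^2/q}\le\frac{q}{2\epsilon^2}.$$

Among the cycles in question, those that pull $a$ start with distinct values of $N_a$, so there are at most $O$ of them. They contain at most $O$ trials. The other pulls of $a$ occur in those cycles that have $a$ as leader. Every cycle pulls its leader, so there are at most $O$ of these, and (2) bounds their total length. ∎

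Underestimation is the main difficulty. The gaps may be spread over as many as $K-1$ scales, and the policy may lose track of the best mean at each of them. The next lemma shows that the recovery time improves quadratically with the number of near-optimal arms.

**Lemma 9.** *Let $0<x<\mu^*/2$ and $m(x):=|\{i:\Delta_i\le x\}|$. Let $Q(x)$ be the total length of the cycles that start with $\hat\mu^*\le\mu^*-2x$. Then*

$$\|Q(x)\|_q\le C_qK\Big(1+\frac1{m(x)^2x^2}\Big).$$

The proof is in Appendix B. It shows that each near-optimal arm recovers for good within $O(n)$ candidacies with probability at least of order $x\sqrt n$. Among $m$ independent arms, the first to recover thus needs about $1/(mx)^2$ candidacies. In the argument below, a factor $1/m$ in place of $1/m^2$ would only give $K\log K$.

### 4.3 The Energy of a Run

Together with (1), the next result proves parts (1) and (2) of Theorem 6.

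**Proposition 10.** *We have $\|\mathcal E\|_q\le C_qK$.*

**Proof.** The initial pulls contribute at most $K$. For each suboptimal arm $a$, let $x_a$ be the power of two in $(\Delta_a/12,\Delta_a/6]$. We sort the other pulls of $a$ according to the estimates at the start of their cycle.

**(STEP 1)** Consider cycles with $\hat\mu_a\ge\mu_a+\Delta_a/3$. Their pulls of $a$ contribute at most $\Delta_a^2P_a(\Delta_a/3)$, which has norm at most $C_q$ by Lemma 8. The sum over arms has norm at most $C_qK$.

**(STEP 2)** Consider cycles with $\hat\mu^*\le\mu^*-2x_a$. Let $y_1<y_2<\cdots$ be the distinct values of the $x_a$. Over all arms, these pulls contribute at most $\sum_j144\,y_j^2Q(y_j)$.

An arm with $x_a\le y_j/16$ has $\Delta_a<y_j$, and $y_{j-4}\le y_j/16$ when $j\ge5$. Counting an optimal arm as well, we get $m(y_j)\ge1+(j-4)_+\ge j/4$. By Lemma 9, the contribution has norm at most

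$$C_qK\sum_j\Big(y_j^2+\frac{16}{j^2}\Big)\le C_qK .$$

**(STEP 3)** In every remaining cycle, $\hat\mu^*-\hat\mu_a>\Delta_a/3$. Arm $a$ is not the leader, so a pull of $a$ is a trial with $L_k\ge2N_a\Delta_a^2/9$. Its weight is at least $\max(1,L_k^2)$. Each value of $N_a$ occurs in at most one pull, so these pulls contribute at most

$$\Delta_a^2\sum_{n\ge1}\min\Big\{1,\Big(\frac{2n\Delta_a^2}9\Big)^{-2}\Big\}\le\frac92\int_0^\infty\min\{1,u^{-2}\}\,du=9 .$$

The sum over arms is at most $9K$. ∎

### 4.4 The Worst Window

**Proof of Theorem 6(3).** By part (1) and Theorem 3, it suffices to bound the worst window from above. Fix a suboptimal arm $a$ and $0<\epsilon<\Delta_a/3$, and let $d:=\mathrm{kl}(\mu_a+\epsilon,\mu^*-2\epsilon)>0$.

Call a cycle *typical* if it starts with $\hat\mu_a<\mu_a+\epsilon$ and $\hat\mu^*>\mu^*-2\epsilon$. A typical cycle with $N_a=n$ can pull $a$ only as a trial, in its first round. It does so with conditional probability at most $e^{-nd/q}$.

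Let $F_n$ be the event that pull number $n+1$ of $a$ occurs in a typical cycle, within $T$ rounds of pull number $n$. At most $T$ cycles start in these rounds, so $\Pr(F_n)\le Te^{-nd/q}$.

Take $T\ge2$ and $n_0:=\lceil q\log(T)/d\rceil$. In a window of length $T$, every pull of $a$ but the first follows the previous one by fewer than $T$ rounds. Hence, simultaneously for all such windows, the number of pulls of $a$ is at most

$$1+n_0+P_a(\epsilon)+Q(\epsilon)+\sum_{n\ge n_0}\mathbf 1(F_n).$$

The last sum has expectation at most $(1-e^{-d/q})^{-1}$. The variables $P_a(\epsilon)$ and $Q(\epsilon)$ are integrable and do not depend on $T$. The bound thus has expectation $q\log(T)/d+O(1)$. Multiply by $\Delta_a$, sum over arms, and let $T\to\infty$ and then $\epsilon\to0$. ∎

## 5 Conclusion and Further Work

Optimal sliding regret says that the excess of a window eventually vanishes. We have shown that the excesses can be made square-summable uniformly over instances, at the optimal order $KT^2$ and with the optimal regret constant. A smaller exponent is impossible, and a $q$-th moment multiplies the regret constant by exactly $q$. Parts (1) and (2) of Theorem 6 extend to rewards in $[0,1]$ with means in $(0,1)$, by replacing each reward $r$ with a draw from $\mathrm B(r)$.

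Several questions remain. Our universal constants are large and were not optimized. We prove no upper bounds matching Theorems 4 and 5. The lower bound for TS comes from rare and very long runs of suboptimal pulls, so it says little about a typical trajectory. It would also be interesting to know which structured bandits admit a uniformly bounded sliding excess.

## Appendix A. Analysis of Thompson Sampling

We use the Beta–Binomial identity, as in Agrawal and Goyal (2012). If $\theta\sim\mathrm{Beta}(1+s,1+n-s)$, then

$$\Pr(\theta>y)=\Pr(\mathrm{Bin}(n+1,y)\le s). \tag{3}$$

By Hoeffding's inequality and symmetry, it follows that for $n\ge1$ and $u>0$,

$$\Pr(\theta>s/n+u)\le e^{-2nu^2},\qquad\Pr(\theta<s/n-u)\le e^{-2nu^2}. \tag{4}$$

**Proof of Theorem 4.** We may assume that arm $1$ is almost surely pulled infinitely often, since otherwise the expectation is infinite.

Given the reward stacks, draw independently for all $i,m\ge0$ a sample $\theta_1(i,m)$ from the posterior of arm $1$ after $i$ pulls, and a sample $\theta_2(i,m)$ from the posterior of arm $2$ after $m$ pulls. Let TS use these two samples when $(N_1,N_2)=(i,m)$. Each pair is visited at most once, so the run has the correct law.

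Call a pair of integers $(n,s)$ a *trap* if

$$4h\le n\le h^{11/10}\qquad\text{and}\qquad 2h\le n-2s\le4h .$$

For a trap, let

$$\rho_{n,s}:=\Pr(\mathrm{Bin}(n+1,\tfrac12)\le s)\le e^{-2h^2/n}\le e^{-2h^{9/10}}. \tag{5}$$

In Steps 1 to 4, we fix a trap and condition on any reward stack of arm $1$ with $S_{1,n}=s$. All $o(1)$ terms are as $h\to\infty$, uniformly in these choices. Set $\delta:=\frac14h^{-1/10}$ and $m_0:=\lceil h^{1/4}\rceil$.

**(STEP 1)** *The samples of arm 1 are low.* For $n-h\le i\le n$, we have $i\ge3h$ and $S_{1,i}\le s\le(i-h)/2$. Hence $\hat\mu_{1,i}\le\frac12-2\delta$. Let $E_1$ be the event that

$$\theta_1(i,m)\le\tfrac12-\delta\qquad\text{for all }n-h\le i\le n\text{ and }m\le h^3 .$$

By (4), $\Pr(E_1^c)\le(h+1)(h^3+1)e^{-6h\delta^2}=o(1)$.

**(STEP 2)** *The samples of arm 2 are high once it has enough pulls.* Let $E_2$ be the event that $\theta_2(n,m)>\frac12-\delta$ for all $m\ge m_0$, and that $\theta_2(n,m)>\frac12$ for all $m>h^3$. Hoeffding's inequality and (4) give $\Pr(\theta_2(n,m)\le\mu_2-u)\le2e^{-mu^2/2}$. Since $m_0\delta^2\ge h^{1/20}/16$,

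$$\Pr(E_2^c)\le\sum_{m\ge m_0}2e^{-m\delta^2/2}+\sum_{m>h^3}2e^{-m/(2h^2)}=o(1).$$

**(STEP 3)** *Arm 2 has enough pulls.* Let $M$ be the number of pulls of arm $2$ before the $n$-th pull of arm $1$. Suppose that $E_1$ holds and $M<m_0$. Then the last $h$ of these $n$ pulls occur at pairs $(i,m)$ with $m<m_0$ and $\theta_2(i,m)\le\frac12$. Since $m$ is nondecreasing along the run, some single $m<m_0$ has $\theta_2(i,m)\le\frac12$ for $r:=\lceil h/m_0\rceil$ consecutive indices $i\in[n-h,n)$.

Let $\Phi_m$ be the distribution function of $\mathrm{Bin}(m,\frac12)$. By (3), given the rewards, the events $\{\theta_2(i,m)>\frac12\}$ are independent and have probability at least $\frac12\Phi_m(S_{2,m})$. Since $\mu_2\ge\frac12$, we have $\Pr(\Phi_m(S_{2,m})\le u)\le u$. Taking $u=h^{-1/2}$, a union bound gives

$$\Pr(E_1,\ M<m_0)\le m_0h^{-1/2}+m_0h\exp\big(-\tfrac12rh^{-1/2}\big)=o(1).$$

**(STEP 4)** *A long run follows.* Let $R:=\lceil1/(4\rho_{n,s})\rceil$. Let $E_3$ be the event that $\theta_1(n,m)\le\frac12$ for all $M\le m<M+R$. Under our conditioning, the samples $\theta_1(n,m)$ are independent of $M$. So $\Pr(E_3^c)\le R\rho_{n,s}=\frac14+o(1)$.

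For large $h$, the event $E_1\cap E_2\cap E_3\cap\{M\ge m_0\}$ therefore has probability at least $\frac12$. On it, $\theta_2(n,m)>\theta_1(n,m)$ for all $M\le m<M+R$. Indeed, the level $\frac12-\delta$ separates the two samples when $m\le h^3$, and the level $\frac12$ does when $m>h^3$.

The $n$-th pull of arm $1$ is then followed by $R$ consecutive pulls of arm $2$. By (5), for large $h$ this run contains at least $1/(8\rho_{n,s})$ windows of length $T$, each with excess $(T-1)/h$.

**(STEP 5)** *Summing over traps.* Runs with different values of $n$ are disjoint. Hence

$$\mathbb E[\mathrm{Exc}(T)]\ge\frac{(T-1)^2}{16h^2}\sum_{\text{traps }(n,s)}\frac{\Pr(S_{1,n}=s)}{\rho_{n,s}}. \tag{6}$$

Comparing the binomial tail with a geometric series of ratio $s/(n-s)$ gives

$$\rho_{n,s}\le\Phi_n(s)\le\binom ns2^{-n}\frac{n-s}{n-2s}\le\binom ns2^{-n}\frac n{2h}.$$

On the other hand, for large $h$,

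$$\Pr(S_{1,n}=s)=\binom ns2^{-n}\Big(1-\frac{16}{h^2}\Big)^s\Big(1-\frac4h\Big)^{n-2s}\ge e^{-17}\binom ns2^{-n}.$$

Each admissible $n$ belongs to at least $h$ traps. The sum in (6) is therefore at least

$$2e^{-17}h^2\sum_{4h\le n\le h^{11/10}}\frac1n=\Big(\frac{e^{-17}}5+o(1)\Big)h^2\log h .$$

Since $T-1\ge T/2$, the theorem follows. ∎

## Appendix B. Analysis of Cooldown Sampling

We account for underestimation through geometric waiting times, following Agrawal and Goyal (2012).

### B.1 The Recovery of a Single Arm

Fix $\theta,x>0$ and one arm with mean $\mu\in[\theta+x,1)$. We drop its index from the notation, and let

$$V_n:=\mathbf 1(\hat\mu_n\le\theta)\exp\big(n\,\mathrm{kl}(\hat\mu_n,\theta)\big).$$

Given the rewards, let $G_n$ be $0$ if $V_n=0$, and geometric on $\{1,2,\ldots\}$ with mean $V_n^{1/q}$ otherwise. Set $W:=\sum_{n\ge1}G_n$. We will use that a geometric variable with mean $v$ has $L^q$ norm at most $C_qv$.

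Qin, Jun and Zhang (2023) bound a quantity of this type for rewards in $[0,1]$, with an extra logarithmic factor. Our purpose requires a bound without it.

**Lemma 11.** *We have $\|W\|_q\le C_q/x^2$.*

**Proof.** **(STEP 1)** Consider $s$ successes and $f$ failures, with $n=s+f\ge1$ and $s\le n\theta$. Call such a pair admissible, and note that $f\ge1$. Let

$$\alpha:=\log\frac\mu\theta\ge x,\qquad\beta:=\log\frac{1-\theta}{1-\mu}\ge x,\qquad u_{s,f}:=f\beta-s\alpha .$$

Direct substitution gives

$$\Pr(S_n=s)\,e^{n\,\mathrm{kl}(s/n,\theta)}=\pi_{s,f}\,e^{-u_{s,f}},\qquad\pi_{s,f}:=\binom ns\Big(\frac sn\Big)^s\Big(\frac fn\Big)^f .$$

Admissibility implies $u_{s,f}\ge n\,\mathrm{kl}(\theta,\mu)\ge2nx^2$. Therefore

$$\sum_{n\ge1}e^{nx^2}\mathbb E[V_n]\le\sum_{(s,f)\text{ admissible}}\pi_{s,f}\,e^{-u_{s,f}/2}.$$

**(STEP 2)** We have $\pi_{0,f}=1$. For $s\ge1$, Stirling's bounds give $\pi_{s,f}\le\sqrt{n/(sf)}\le s^{-1/2}+f^{-1/2}$.

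For fixed $s$, the admissible terms $e^{-u_{s,f}/2}$ decrease geometrically in $f$ with ratio at most $e^{-x/2}$, and the largest is at most $e^{-sx^2}$. As $1-e^{-x/2}\ge x/3$, their sum is at most $3e^{-sx^2}/x$. Likewise, for fixed $f$, summing over decreasing $s$ gives at most $3e^{-fx^2}/x$. Hence

$$\sum_{n\ge1}e^{nx^2}\mathbb E[V_n]\le\frac3x\Big(1+2\sum_{j\ge1}\frac{e^{-jx^2}}{\sqrt j}\Big)\le\frac3x\Big(1+\frac{2\sqrt\pi}x\Big)\le\frac{14}{x^2}.$$

**(STEP 3)** We have $\|G_n\|_q\le C_q\mathbb E[V_n]^{1/q}$. Apply $y^{1/q}\le1+y$ to $y=e^{nx^2}\mathbb E[V_n]$. With Minkowski's inequality, this yields

$$\|W\|_q\le C_q\sum_{n\ge1}\Big(e^{-nx^2/q}+e^{nx^2}\mathbb E[V_n]\Big)\le C_q\,\frac{q+14}{x^2},$$

which is the claim. ∎

The next lemma shows that $W$ is often far below its mean. The event that a good arm never falls under a threshold also drives the analysis of many-armed greedy policies by Bayati et al. (2020). Step 1 below is an instance of the $\sqrt n$ growth of total variation under products (see Kontorovich, 2024), for which we give a direct argument.

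**Lemma 12.** *Let $C_0:=2\cdot26^4$ and $c_0:=3/64$. For every integer $1\le n\le x^{-2}$,*

$$\Pr(W\le C_0n)\ge c_0x\sqrt n .$$

**Proof.** **(STEP 1)** We show that $A:=\{\hat\mu_k>\theta\text{ for all }k\ge n\}$ has probability at least $\frac3{16}x\sqrt n$.

The function $\gamma\mapsto\mathbb E[e^{-\gamma(S_1-\theta)}]$ is strictly convex and tends to infinity. At $0$ it has value $1$ and negative slope. It therefore equals $1$ at some $\gamma>0$, where its slope is positive. For this $\gamma$, the martingale $M_k:=e^{-\gamma(S_k-k\theta)}$ is the likelihood ratio of $\mathrm B(\mu')$ against $\mathrm B(\mu)$, where $\mu':=\mu e^{-\gamma(1-\theta)}$. The slope equals $\theta-\mu'$, so $\mu'<\theta$.

The event $A$ says that $M_k<1$ for all $k\ge n$. By Ville's inequality, its probability given the first $n$ rewards is at least $1-M_n$. Write $\Pr_y$ for the law with mean $y$. For every integer $j$,

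$$\begin{aligned}
\Pr(A)&\ge\mathbb E[(1-M_n)\mathbf 1(S_n>j)]=\Pr\nolimits_\mu(S_n>j)-\Pr\nolimits_{\mu'}(S_n>j)\\
&\ge\Pr\nolimits_{\theta+x}(S_n>j)-\Pr\nolimits_\theta(S_n>j)=n\int_\theta^{\theta+x}\Pr\nolimits_y(S_{n-1}=j)\,dy .
\end{aligned}$$

Sum this over the integers $j$ in $[(n-1)\theta-\sqrt n,\ (n-1)(\theta+x)+\sqrt n]$. There are at most $4\sqrt n$ of them, because $nx\le\sqrt n$. By Chebyshev's inequality, $S_{n-1}$ falls among them with probability at least $3/4$ for every $y\in[\theta,\theta+x]$. Thus $4\sqrt n\Pr(A)\ge\frac34nx$.

**(STEP 2)** We show that $B:=\{\sum_{k\le n}V_k\le26^4n\}$ has probability at least $\frac12$.

Let $V_N^*:=\max_{N\le k<2N}V_k$. If $V_N^*>\lambda\ge1$, then some $k\ge N$ has $\hat\mu_k\le\theta$ and

$$\mathrm{kl}(\hat\mu_k,\mu)\ge\mathrm{kl}(\hat\mu_k,\theta)\ge\frac{\log\lambda}{2N}.$$

By (F1), $\Pr(V_N^*>\lambda)\le\lambda^{-1/2}$, so $\mathbb E[(V_N^*)^{1/4}]\le2$. Summing over the powers of two $N\le n$ and using subadditivity of the fourth root,

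$$\mathbb E\Big[\Big(\sum_{k\le n}V_k\Big)^{1/4}\Big]\le\sum_N2N^{1/4}\le13\,n^{1/4}.$$

Markov's inequality gives the claim.

**(STEP 3)** Each $V_k$ is a nonincreasing function of the rewards, so $A$ and $B$ are both increasing events. Increasing events of independent variables are positively correlated (Harris, 1960). Hence $\Pr(A\cap B)\ge\frac3{32}x\sqrt n$.

On $A\cap B$, the expectation of $W$ given the rewards is $\sum_kV_k^{1/q}\le\sum_{k\le n}V_k\le26^4n$. By Markov's inequality, $W\le C_0n$ with conditional probability at least $\frac12$. ∎

### B.2 Proof of Lemma 9

Let $\theta:=\mu^*-2x>0$ and $m:=m(x)$. Label the arms with gap at most $x$ as $1,\ldots,m$. Their means are at least $\theta+x$. Call a cycle *low* if it starts with $\hat\mu^*\le\theta$, and let $D$ be the number of low cycles. By (2), it suffices to bound $\|D\|_q$.

**(STEP 1)** We realize the randomness of the policy with stacks that are independent of each other and of the rewards:

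- The successive low cycles take their candidates from a uniform stack $J'_1,J'_2,\ldots$
- The successive low cycles with candidate $i$ and $N_i=n$ take their exponential variables from a stack $Z_{i,n,1},Z_{i,n,2},\ldots$
- All other cycles use separate stacks.

Every cycle reads unused variables, so the law of the run is unchanged.

For $i\le m$, define $V_{i,n}$ as in Section B.1. Let $G_{i,n}:=0$ if $V_{i,n}=0$, and otherwise

$$G_{i,n}:=\min\{r\ge1:qZ_{i,n,r}\ge\log V_{i,n}\}.$$

The variables $W_i:=\sum_nG_{i,n}$ satisfy Lemmas 11 and 12. They are mutually independent, and independent of $(J'_r)$.

**(STEP 2)** A low cycle with candidate $i$ and $N_i=n$ has $\hat\mu_{i,n}\le\hat\mu^*\le\theta$. Consequently $V_{i,n}>0$ and $L_k\le\log V_{i,n}$. The $G_{i,n}$-th such cycle, if it exists, therefore pulls $i$ and increases $N_i$. Summing over $n$, arm $i$ is the candidate of at most $W_i$ low cycles.

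Let $i_0\le m$ attain $\underline W:=\min_{i\le m}W_i$. Then $D$ is smaller than the position of occurrence number $\underline W+1$ of $i_0$ in $(J'_r)$. Given $W_1,\ldots,W_m$, this position is a sum of $\underline W+1$ geometric variables with mean $K$. Applying Minkowski's inequality conditionally, we obtain

$$\|D\|_q\le C_qK\,\|1+\underline W\|_q. \tag{7}$$

**(STEP 3)** Let $\bar n:=\lfloor x^{-2}\rfloor$, so that $x\sqrt{\bar n}\ge\frac12$, and let $b:=c_0mx$. We have

$$\underline W\le\min(\underline W,C_0\bar n)+W_1\,\mathbf 1(W_i>C_0\bar n\text{ for all }2\le i\le m).$$

By Lemma 12 and independence, $\Pr(\underline W>C_0n)\le e^{-b\sqrt n}$ for all integers $1\le n\le\bar n$. The first term is thus stochastically dominated by $C_0(1+Z^2/b^2)$, where $Z$ is a standard exponential variable. Its norm is at most $C_q(1+(mx)^{-2})$.

By independence and Lemmas 11 and 12, the norm of the second term is at most

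$$\frac{C_q}{x^2}\,e^{-c_0(m-1)/(2q)}\le\frac{C_q}{m^2x^2}.$$

Inserting both bounds in (7) proves the lemma. ∎
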